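# A tree-weighting portfolio with optimal regret for every degree of variation between regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozat, Singer and Bean gave a context-tree portfolio on $m$ stocks whose regret against any piecewise constant rebalanced portfolio with $K$ regions is $\frac{K(m-1)}2\ln(n/K+1)+O(K)$. We construct one sequential portfolio that keeps their bound, with the same constants, and improves it in two ways. First, for all regions but one, the horizon $n$ is replaced by $n\delta$, where $\delta$ is the dispersion of the regional portfolios. The coefficient of this term is optimal. Second, the competitor may vary arbitrarily inside each region, at a price given by an explicit multiscale sum. For every modulus of continuity on the tree, this sum plus $\ln n$ is the minimax regret up to a factor depending only on $m$. Neither the modulus nor the dispersion has to be known, and returns may be zero. The main tool is a regret bound for mixtures of squared complex Gaussian processes.

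*Keywords:* Universal portfolio; Context-tree; Side-information; Hellinger distance; Minimax regret

## 1. Introduction

We study sequential investment in $m\ge2$ stocks. At period $t$ the investor sees a context $z[t]\in\mathcal Z$ and selects a portfolio $\tilde b[t]$ from the simplex $\mathcal B$. The price relatives $x[t]\in\mathbb R_+^m\setminus\{0\}$ are then revealed, and wealth is multiplied by $\tilde b[t]^Tx[t]$. A *rule* is any map $f:\mathcal Z\to\mathcal B$, and the regret against it is

$$R_n(f)=\sum_{t=1}^n\ln f(z[t])^Tx[t]-\sum_{t=1}^n\ln\tilde b[t]^Tx[t].$$

No stochastic assumption is made. When every $x[t]$ is a coordinate vector, the problem is probability assignment under log loss.

Kozat, Singer and Bean [1] take $z[t]=x[t-1]$ and subdivide $\mathcal Z$ by a binary context-tree of depth $D$. A piecewise constant rebalanced portfolio (PCRP) is a rule that is constant on each region of a partition of $\mathcal Z$ into nodes of the tree. Combining context-tree weighting [2] with the universal portfolio of [3], they prove [1, Theorem 3] that every PCRP with $K$ regions satisfies

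$$R_n(f)\le B(K,n):=(2K-1)\ln2+\frac{K(m-1)}2\ln\Big(\frac nK+1\Big)+K\ln2.\tag{1}$$

One motivation in [1] is that fine partitions approximate smooth rules. For such rules, however, neighboring regions hold nearly the same portfolio, while (1) pays to learn each of them from the beginning. In this paper we determine how the regret depends on the amount by which the competitor varies. The improvement requires a new algorithm. On a single affine rule, the algorithm of [1] has regret $\Omega(n^{1/3}\ln^{2/3}n)$ at every depth. Ours has regret $O(n^{1/3})$ with constant pieces and $O(n^{1/(2r+3)})$ with pieces of degree $r$.

Several lines of work are related. Faster universal portfolios [4,5] can be placed at the nodes of the tree, but they still pay order $m\ln n$ per region. The nonparametric exponents in Section 3 are known for the square loss [6,7]. Lipschitz rules were studied in [8], and locally varying smoothness for exp-concave losses in [9]. Those results need bounded gradients, which the portfolio loss does not have. Zhang et al. [10] avoid gradient bounds for competitors that vary in time, measuring variation by the Jensen–Shannon distance.

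The closest result is that of Jia, Polyanskiy and Rakhlin [11]. They bound the minimax regret of binary probability assignment by the entropy of the square roots of the experts, which is also the geometry used here. Their bounds concern a known class, are not algorithmic, and lose logarithmic factors. For the classes considered here we remove those factors, allow any $m$, and give one explicit algorithm for all the classes.

Our tools also have precedents. Bounds of the form "squared norm plus log-determinant" are known for Gaussian mixtures when the loss has bounded curvature [12]. We obtain such a bound with no curvature condition by passing to complex Gaussians and using Bargmann's pointwise inequality [13]. Squared complex Gaussian fields are familiar as intensities of permanental processes [14]. Sharing a Dirichlet center among contexts is an idea from language modeling [15], and adding boundary mass to the Dirichlet prior follows [16].

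Section 2.1 treats one region, and Section 2.2 states the main theorem. Section 2.3 gives lower bounds and Section 2.4 describes the algorithm. Section 3 contains examples. The proofs are in the appendices.

## 2. Portfolios that vary between and within regions

Square roots of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. We write

$$R^0(n)=\frac{m-1}2\ln(n+1)+\frac12\ln\pi,\qquad H(n)=2\ln\log_2(8n)+13.$$

### 2.1. A single region

Suppose that a feature vector $\Phi_t$ in a real Hilbert space is available before period $t$. Let $G_n=(\langle\Phi_s,\Phi_t\rangle)_{s,t\le n}$.

**Theorem 1.** *There is a sequential portfolio with the following property. For every $n$, every sequence of returns, and every rule that satisfies*

$$\sqrt{f_i(z[t])}=\sqrt{b_i}+\langle w_i,\Phi_t\rangle\qquad(i\le m,\ t\le n)$$

*for some $b\in\mathcal B$ and some vectors $w_1,\dots,w_m$, we have*

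$$R_n(f)\le R^0(n)+\sum_{i=1}^m\|w_i\|^2+m\ln\det(I+G_n).\tag{2}$$

The portfolio is built as follows. Let $\mu_0$ be the Dirichlet$(\frac12,\dots,\frac12)$ law. Put $\mu=\mu_0$ if $m\ne3$. If $m=3$, let $\mu$ be $0.9\mu_0$ plus mass $1/30$ at each vertex.

Draw $b\sim\mu$. Independently, draw $m$ independent centered, circularly symmetric complex Gaussian sequences $\xi_i$, with $E\,\xi_i[s]\overline{\xi_i[t]}=\langle\Phi_s,\Phi_t\rangle$. Set

$$g_i[t]=\sqrt{b_i}+\xi_i[t],\qquad q_i[t]=|g_i[t]|^2e^{1-|g[t]|^2}.$$

At period $t$, invest in proportion to the entries of

$$E\Big[q[t]\prod_{s<t}q[s]^Tx[s]\Big].\tag{3}$$

The expectation is over $b$ and $\xi$, so the strategy is deterministic. With zero features it is the $\mu$-weighted universal portfolio. Theorem 1 is proved in Appendix A.

### 2.2. Measuring variation on a context-tree

Each node $v$ has a nonempty cell $V_v$. The root cell is $\mathcal Z$, and the cells of two siblings partition the cell of their parent.

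Fix a $p$-dimensional space $\mathcal S$ of real functions on $\mathcal Z$ that contains the constants. We assume that each node has a probability measure $\nu_v$ on $V_v$ and a basis $\phi_v=(\phi_{v,1},\dots,\phi_{v,p})$ of $\mathcal S$, orthonormal in $L^2(\nu_v)$, with $|\phi_v(z)|^2\le\kappa$ on $V_v$. Integrating gives $p\le\kappa$. On any tree one may take $\mathcal S$ to be the constants, with $p=\kappa=1$. Section 3 uses polynomials.

The *profile* of a rule $f$ at a node $\rho$ is the sequence

$$\epsilon_0=\min_{b\in\mathcal B}\sup_{V_\rho}|\sqrt f-\sqrt b|,\qquad \epsilon_j=\max_v\min_{s\in\mathcal S^m}\sup_{V_v}|\sqrt f-s|\quad(j\ge1),$$

where $v$ ranges over the nodes $j$ levels below $\rho$. It is nonincreasing, and $\epsilon_0\le\sqrt2$. When $\mathcal S$ is the constants, it is a Hellinger modulus of continuity. With $M_j=m\kappa2^j$, define

$$\Gamma(\epsilon,n)=\min_J\Big\{J+\sum_{j=0}^{J-1}M_j\ln\Big(1+\epsilon_j\sqrt{n/M_j}\Big)+\sqrt m\,n\,\epsilon_J\Big\}.\tag{4}$$

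The minimum is over integers $0\le J\le\log_2n$ that do not exceed the height of $\rho$.

The *dispersion* of a PCRP with portfolios $b_1,\dots,b_K$ is

$$\delta=\min_{b\in\mathcal B}\frac1K\sum_{k=1}^K\big(-2\ln\langle\sqrt b,\sqrt{b_k}\rangle\big).$$

This is the mean Rényi divergence of order $1/2$ from the best center. Taking $b$ uniform shows that $0\le\delta\le\ln m$.

**Theorem 2.** *Fix $N\in\{2,3,\dots,\infty\}$. There is a sequential portfolio that satisfies (1) for every $n$, every sequence and every PCRP. For $n\le N$ it also satisfies the following two bounds on every sequence.*

*(a) For every PCRP with $K$ regions and dispersion $\delta$,*

$$R_n(f)\le(2K-1)\ln2+\frac{m-1}2\ln(n+1)+\frac{(K-1)(m-1)}2\ln\Big(\frac{n\delta}K+1\Big)+3Km+H(n).\tag{5}$$

*(b) For every rule $f$ and every partition of $\mathcal Z$ into $K$ nodes,*

$$R_n(f)\le B(K,n)+\sum_k\big(13\,\Gamma(\epsilon^{(k)},n_k)+H(n_k)\big).\tag{6}$$

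*Here $n_k$ counts the visits to region $k$, and $\epsilon^{(k)}$ is the profile of $f$ there. The sum runs only over visited regions on which $f$ is not constant.*

*For finite $N$, each of the first $N$ periods takes $(D+1)N^{O(mp)}$ operations on real numbers.*

The proof is in Appendix B. If $f$ is constant on each region, the sum in (6) is empty and (6) is exactly (1). If $\delta=O(K/n)$, then (5) is $\frac{m-1}2\ln n+O(Km+\ln\ln n)$, so the number of regions no longer multiplies $\ln n$.

### 2.3. Lower bounds

In the lower bounds the contexts are chosen freely. This can also be arranged with $z[t]=x[t-1]$ when the tree splits on $\|x[t-1]\|_1$, because rescaling a return vector does not change the regret. The positive constants $c_m,C_m$ depend only on $m$.

**Theorem 3.** *Fix any sequential portfolio and any $n\ge2$.*

*(a) Given a partition with $K\le n$ regions and $\bar\delta\in[0,1]$, there are a sequence and a PCRP on that partition, of dispersion at most $\bar\delta$, with*

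$$R_n(f)\ge\frac{m-1}2\ln(n+1)+\frac{(K-1)(m-1)}2\ln\Big(\frac{n\bar\delta}K+1\Big)-C_mK.$$

*(b) Let $\mathcal S$ be the constants and let $D\ge\log_2n$. Given $\sqrt2\ge\bar\epsilon_0\ge\bar\epsilon_1\ge\dots\ge0$, there are a sequence and a rule whose profile at the root is at most $\bar\epsilon$, with*

$$R_n(f)\ge c_m\big(\Gamma(\bar\epsilon,n)+\ln n\big).$$

The proof is in Appendix C. Thus, for fixed $m$, bound (5) is tight to within an additive $O(K+\ln\ln n)$. Moreover, by (6) with $K=1$, the minimax regret in part (b) has order $\Gamma(\bar\epsilon,n)+\ln n$ for every profile, and one algorithm attains all these orders.

### 2.4. Algorithmic description

We use the weighting scheme of [1, Theorem 2 and Appendix B]. Suppose each node $v$ runs a sequential portfolio on the periods with $z[t]\in V_v$ and earns wealth $W_v$. Define

$$T_v=\tfrac12W_v+\tfrac12T_{v0}T_{v1},\tag{7}$$

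where $v0,v1$ are the children of $v$, and put $T_v=W_v$ at depth $D$. There is a sequential portfolio, consulting $D+1$ nodes per period, whose wealth is

$$T_{\rm root}=\sum_{\mathcal P}\omega(\mathcal P)\prod_{v\in\mathcal P}W_v.$$

The weights $\omega(\mathcal P)$ of the partitions sum to one, and $\omega(\mathcal P)\ge2^{-(2K-1)}$ when $\mathcal P$ has $K$ regions.

Each node $\rho$ divides its initial capital among the following strategies. The shares total at most one and are scaled up to total one.

**Constant strategy.** A share $9/10$ follows (3) with zero features.

**Multiscale strategies.** These are indexed by integers $\ell,J,u,k_0,\dots,k_J$ such that

$$0\le J\le\ell\le\lceil\log_2N\rceil,\qquad1\le u\le2m2^\ell,\qquad k_j\ge1,\qquad\sum_jk_j=2J+2,$$

with $J$ at most the height of $\rho$. Put $a_j=uk_j$ and

$$\sigma_j^2=2^{j+1-\ell}\big(e^{2a_j/M_j}-1\big)\quad(j<J),\qquad\sigma_J^2=\frac{a_J}{m2^\ell}.$$

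The strategy follows (3) with these features. For each $j<J$ and each node $v$ lying $j+1$ levels below $\rho$, the vector $\Phi_t$ has a block $\sigma_j\phi_v(z[t])\mathbf 1\{z[t]\in V_v\}$. It also has the entry $\sigma_J$ in a coordinate used only at period $t$. The share of the strategy is

$$\frac1{20}\cdot\frac{2^{-u}\,2^{-J-1}\,4^{-J}}{(\ell+1)(\ell+2)}.\tag{8}$$

There are $\binom{2J+1}J\le4^J$ choices of $(k_j)$, so these shares total at most $1/20$.

**Pooled strategies (root only).** For $0\le i\le\lceil\log_2N\rceil$ and $\tau=2^i$, a share $1/(20(i+1)(i+2))$ is spread over PCRPs according to the following law. Draw $\mathcal P\sim\omega$ and $b\sim\mu$. Independently for each region, draw counts $\beta\sim\mathrm{Multinomial}(\tau,b)$ and then a portfolio from Dirichlet$(\beta_1+\frac12,\dots,\beta_m+\frac12)$.

**Computation.** A node has $O(mN^3)$ strategies. Consider a multiscale strategy at $\rho$ and a node $v$ at most $J$ levels below $\rho$. The sum of $\sqrt b$ and the Gaussian terms down to $v$ is described by $2mp$ real coefficients. Store, as a function of these coefficients, the conditional expectation of $\prod_{t:z[t]\in V_v}q[t]^Tx[t]$.

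This function is a polynomial of degree at most $2N$ times $e^{-Q}$, with $Q$ a nonnegative quadratic form. Indeed, it is obtained from the functions of the children, or from the single-period factors at level $J$, by Gaussian convolutions and products. Completing the square shows that convolution preserves this form without raising the degree. Products add degrees. Each operation costs $N^{O(mp)}$, and a period changes $J+1$ stored functions.

At $\rho$, the stored function restricts to a polynomial in $b\in\mathcal B$ (Appendix A), which is integrated using Dirichlet moments. The entries of (3) are obtained by trying each coordinate vector as $x[t]$.

For a pooled strategy, let $U_v(b)$ be the expected wealth of region $v$ given the center $b$. It is a polynomial of degree at most $\tau$. Apply (7) to the polynomials $U_v$, with $T_v=1$ at unvisited nodes, and integrate at the root. All degrees are at most $\tau N$, and $D+1$ polynomials change per period. This proves the operation count in Theorem 2.

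## 3. Examples

Let $\mathcal Z=[0,1)^d$, and let the tree bisect the coordinates in turn. Take $\mathcal S$ to be the polynomials of degree at most $r$, and take each $\nu_v$ uniform. All cells are affine images of the cube, so $\kappa$ depends only on $r$ and $d$.

Call $f$ *$\alpha$-smooth* if every component of $\sqrt f$ has Hölder norm of order $\alpha$ at most a fixed constant $A\ge1$. Here derivatives are taken up to order $\lceil\alpha\rceil-1$. Components of $f$ may vanish.

**Corollary 1.** *Let $2\le n\le N$, $D\ge\log_2n$ and $0<\alpha\le r+1$. Without knowing $\alpha$ or $A$, the portfolio of Theorem 2 satisfies, for all $\alpha$-smooth rules,*

$$R_n(f)=\begin{cases}O(n^{d/(2\alpha+d)}),&\alpha>d/2,\\ O(\sqrt n\,\ln n),&\alpha=d/2,\\ O(n^{1-\alpha/d}),&\alpha<d/2.\end{cases}$$

*The constants depend on $m,d,r,\alpha,A$. For $\alpha\ne d/2$ these orders are minimax optimal.*

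The next example shows that these bounds cannot be derived from (1) by any choice of partition.

**Proposition 1.** *Let $m=2$, $d=1$ and $f(z)=(\frac14+\frac z2,\frac34-\frac z2)$. There is an absolute constant $c>0$ such that, for infinitely many $n$, some sequence forces the algorithm of [1, Theorem 3] to have $R_n(f)\ge c\,n^{1/3}\ln^{2/3}n$ at every depth $D$.*

For this rule Corollary 1 gives $O(n^{1/(2r+3)})$, which is of smaller order already at $r=0$. Both statements are proved in Appendix D.

## 4. Conclusions

We have given a context-tree portfolio that retains the guarantee of [1] and adapts to the variation of the competitor. Its dependence on dispersion has the optimal coefficient, and its dependence on the modulus of continuity has the optimal order. The work per period remains linear in the depth and polynomial in the horizon for fixed $m$ and $p$. The polynomial has higher degree than in [1], and the operation count, unlike the regret bounds, needs a finite horizon. Transaction costs are not treated.

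## Appendix A. Proof of Theorem 1

For a vector $\beta$ of $m$ nonnegative integers with sum $n$, put

$$b^\beta=\prod_ib_i^{\beta_i},\qquad P^*(\beta)=\max_{b\in\mathcal B}b^\beta,\qquad Q(\beta)=\int b^\beta d\mu_0,\qquad\Lambda(\beta)=\frac{P^*(\beta)}{Q(\beta)}.$$

Write $(a)_k=a(a+1)\cdots(a+k-1)$. Since $P^*(\beta)=\prod_i(\beta_i/n)^{\beta_i}$ and $Q(\beta)=\prod_i(\frac12)_{\beta_i}/(\frac m2)_n$, we have

$$\Lambda(\beta)=\Pi_m(n)\frac{\prod_ih(\beta_i)}{h(n)},\qquad\Pi_m(n)=\frac{(m/2)_n}{(1/2)_n},\qquad h(k)=\frac{(k/e)^k}{(1/2)_k}.\tag{9}$$

By concavity of the logarithm,

$$\ln\frac{h(k+1)}{h(k)}=\int_k^{k+1}\ln y\,dy-\ln\Big(k+\frac12\Big)\le0.$$

Thus $h$ decreases from $h(0)=1$ and $h(1)=2/e$ to its Stirling limit $1/\sqrt2$. Wallis' inequalities give $\sqrt{\pi n}\le\Pi_2(n)\le\sqrt{\pi(n+1)}$. In particular,

$$\Lambda(\beta)\ge\Pi_2(n)/\sqrt2\ge\sqrt n\qquad\text{when }m=2.\tag{10}$$

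The following lemma is the inequality of [3] with a slightly smaller constant.

**Lemma 1.** *If $F$ is a polynomial of degree at most $n$ with nonnegative coefficients, then $\int F\,d\mu\ge e^{-R^0(n)}\max_{\mathcal B}F$.*

*Proof.* Since $R^0$ is positive and increasing, it suffices to treat a monomial $b^\beta$ of degree $n\ge1$. If $\beta$ has one nonzero entry, then $\Lambda=\Pi_m(n)$. Otherwise $\Lambda\le(2/e)^2\sqrt2\,\Pi_m(n)\le0.77\,\Pi_m(n)$.

We have $\Pi_3(n)=2n+1$ and $\Pi_{m+2}(n)=(1+2n/m)\Pi_m(n)$. Hence $\Pi_5(n)\le\frac43(n+1)^2$. Induction from $m=2$ and $m=5$ gives $\Pi_m(n)\le e^{R^0(n)}$ for all $m\ne3$.

Let $m=3$. If $\beta$ has several nonzero entries, the ratio of maximum to integral is at most $0.77(2n+1)/0.9\le\sqrt\pi(n+1)$. Otherwise the maximum is 1, and with $y=2n+1$,

$$(n+1)\int b^\beta d\mu=(n+1)\Big(\frac{0.9}y+\frac1{30}\Big)\ge0.45+\frac{0.45}y+\frac y{60}>0.62>\frac1{\sqrt\pi}.\qquad\square$$

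Fix $n$ and the sequence. Let $L$ be the real matrix whose rows are $\Phi_1,\dots,\Phi_n$ in an orthonormal basis of their span. Projecting the $w_i$ onto this span only reduces their norms, so assume they lie in it. Each $\xi_i$ has the law of $L\zeta$, where $\zeta$ is a standard complex Gaussian vector, with density proportional to $e^{-|\zeta|^2}$. For real $c$ and $S\subseteq\{1,\dots,n\}$, define

$$F_S(c)=E\Big[e^{-|c\mathbf 1+L\zeta|^2}\prod_{t\in S}|c+(L\zeta)_t|^2\Big].$$

**Lemma 2.** *There is a number $\vartheta$, independent of $S$ and $c$, such that $e^{\vartheta c^2}F_S(c)$ is a polynomial in $c^2$ of degree at most $|S|$ with nonnegative coefficients. For every real vector $w$,*

$$F_S(c)\ge\frac{e^{-|w|^2-|c\mathbf 1+Lw|^2}}{\det(I+G_n)}\prod_{t\in S}\big(c+(Lw)_t\big)^2.\tag{11}$$

*Proof.* Put $A=I+L^TL$, $\eta=A^{1/2}\zeta+cA^{-1/2}L^T\mathbf 1$ and $\vartheta=n-|A^{-1/2}L^T\mathbf 1|^2$. Expanding the squares gives

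$$|\zeta|^2+|c\mathbf 1+L\zeta|^2=|\eta|^2+\vartheta c^2.\tag{12}$$

The real Jacobian of $\zeta\mapsto\eta$ is $\det A=\det(I+G_n)$. The product $\prod_{t\in S}(c+(L\zeta)_t)$ is a homogeneous polynomial in $(c,\eta)$ with real coefficients. Write it as

$$P(c,\eta)=\sum_\beta p_\beta\,c^{|S|-\|\beta\|_1}\eta^\beta.$$

Under the standard complex Gaussian law, the monomials $\eta^\beta$ are orthogonal and have squared norms $\beta!$. Changing variables therefore gives

$$F_S(c)=\frac{e^{-\vartheta c^2}}{\det A}\sum_\beta p_\beta^2\,\beta!\,c^{2(|S|-\|\beta\|_1)},$$

which proves the first claim. By the Cauchy–Schwarz inequality, every fixed $\eta$ satisfies

$$|P(c,\eta)|^2\le\Big(\sum_\beta p_\beta^2\,\beta!\,c^{2(|S|-\|\beta\|_1)}\Big)\sum_\beta\frac{|\eta^\beta|^2}{\beta!}=\det A\cdot F_S(c)\,e^{\vartheta c^2+|\eta|^2}.$$

Take the $\eta$ corresponding to $\zeta=w$ and apply (12). $\square$

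Now let $Z_t=E\prod_{s\le t}q[s]^Tx[s]$, with $Z_0=1$. Since $ye^{1-y}\le1$, we have $\sum_iq_i[t]\le1$. The vector (3) thus has positive entries with sum at most $Z_{t-1}$, and its inner product with $x[t]$ is $Z_t$. The portfolio gains at least $Z_t/Z_{t-1}$ at period $t$, so its final wealth is at least $Z_n$.

Write $Z_n=\int Z_n(b)\,d\mu(b)$ by conditioning on $b$. Expanding the product and using the independence of the $\xi_i$,

$$Z_n(b)=e^n\sum_{y\in\{1,\dots,m\}^n}\ \prod_tx_{y_t}[t]\ \prod_{i=1}^mF_{\{t:y_t=i\}}(\sqrt{b_i}).$$

On the simplex, $\prod_ie^{-\vartheta b_i}=e^{-\vartheta}$. By Lemma 2, $Z_n(b)$ therefore agrees on $\mathcal B$ with a polynomial of degree at most $n$ with nonnegative coefficients. Lemma 1 gives $Z_n\ge e^{-R^0(n)}Z_n(b)$ for every $b$.

Finally, take $b$ and $w_i$ as in the theorem. Then $\sum_i|\sqrt{b_i}\mathbf 1+Lw_i|^2=\sum_{t,i}f_i(z[t])=n$. Applying (11) to every factor and summing over $y$ yields

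$$Z_n(b)\ge\frac{e^{-\sum_i\|w_i\|^2}}{\det(I+G_n)^m}\prod_tf(z[t])^Tx[t].$$

This proves (2). $\square$

## Appendix B. Proof of Theorem 2

### B.1. Bound (1) and part (b)

Consider one node $\rho$, and for now let $n$ be its number of visits. If $f$ is constant on $V_\rho$, the constant strategy bounds the regret of the node by

$$R^0(n)+\ln\frac{10}9\le\frac{m-1}2\ln(n+1)+\ln2.\tag{13}$$

This holds for every $n\ge0$.

Otherwise, suppose $1\le n\le N$, and let $J$ attain the minimum in (4). Put

$$y_j=\epsilon_j\sqrt{n/M_j},\qquad\gamma_j=M_j\ln(1+y_j)\quad(j<J),\qquad\gamma_J=\sqrt m\,n\epsilon_J.$$

Let $\Sigma=\sum_{j\le J}\gamma_j$, so that $\Gamma=J+\Sigma$.

*Choice of strategy.* Take $\ell=\lceil\log_2n\rceil$ and $u=\lfloor\Sigma/(J+1)\rfloor+1$. Trying $J=0$ in (4) shows that $\Gamma\le\sqrt{2m}\,n$, so $u\le2m2^\ell$. The integers $k_j=\lfloor\gamma_j/u\rfloor+1$ sum to at most $2J+2$. Increase $k_0$ until equality holds. The resulting multiscale strategy has

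$$a_j\ge\gamma_j,\qquad\sum_ja_j\le2\Sigma+2J+2.\tag{14}$$

*Representation of the rule.* Let $s_0=\sqrt b$ attain $\epsilon_0$. For $j\ge1$, let $s_j$ equal a best approximation of $\sqrt f$ from $\mathcal S^m$ on each cell $j$ levels below $\rho$. Then

$$\sqrt f=\sqrt b+\sum_{j<J}(s_{j+1}-s_j)+(\sqrt f-s_J).$$

On a cell $v$ at level $j+1$, the difference $s_{j+1}-s_j$ belongs to $\mathcal S^m$ and is bounded by $2\epsilon_j$. By orthonormality, its coefficients in the basis $\phi_v$ have sum of squares at most $4\epsilon_j^2$. The last difference is represented in the single-period coordinates. Theorem 1 therefore applies with

$$\sum_i\|w_i\|^2\le\sum_{j<J}\frac{2^{j+1}\cdot4\epsilon_j^2}{\sigma_j^2}+\frac{n\epsilon_J^2}{\sigma_J^2}.$$

Let $\lambda_j=e^{2a_j/M_j}-1$. By (14), $\lambda_j\ge y_j(2+y_j)$. Since $2^\ell\le2n$ and $\ln(1+y)\ge2y/(2+y)$, the $j$th term is at most

$$\frac{8M_jy_j^2}{\lambda_j}\le\frac{8M_jy_j}{2+y_j}\le4\gamma_j.$$

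The last term is at most $2\gamma_J^2/a_J\le2\gamma_J$. Hence $\sum_i\|w_i\|^2\le4\Sigma$.

*The determinant.* Write $G_n=\sum_{j\le J}G^{(j)}$, where $G^{(j)}$ comes from the features scaled by $\sigma_j$. Fischer's inequality, applied to the corresponding blocks in feature space, gives $\det(I+G_n)\le\prod_j\det(I+G^{(j)})$.

For $j<J$, the matrix $G^{(j)}$ has rank at most $\kappa2^{j+1}$ and trace at most $\kappa n\sigma_j^2$. By concavity of the logarithm,

$$m\ln\det(I+G^{(j)})\le2M_j\ln\Big(1+\frac{n\sigma_j^2}{2^{j+1}}\Big)\le2M_j\ln(1+\lambda_j)=4a_j.$$

Also $m\ln\det(I+G^{(J)})\le mn\sigma_J^2\le a_J$.

*Total.* By (2) and (14), the chosen strategy has regret at most $R^0(n)+12\Sigma+8J+8$. Since $u\le\Sigma+1$, the negative logarithm of its share (8) is at most

$$\ln20+(\Sigma+3J+2)\ln2+2\ln\log_2(8n).$$

The regret of the node is therefore at most

$$R^0(n)+13\Gamma+H(n).\tag{15}$$

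Now let $n$ again denote the total number of periods. Sum (13) or (15) over the regions, add $(2K-1)\ln2$ for the weighting scheme, and use $\sum_k\ln(n_k+1)\le K\ln(n/K+1)$. This proves (6). Using only (13) proves (1) for every $n$.

### B.2. Part (a)

Fix $\tau=2^i$ and a center $b$ that attains $\delta$. Put $\delta_k=-2\ln\langle\sqrt b,\sqrt{b_k}\rangle$. The wealth $W_k(b')$ of a constant portfolio $b'$ in region $k$ is a homogeneous polynomial of degree $n_k$ with nonnegative coefficients.

Let the count vectors $\beta$ and $\beta'$ have sums $\tau$ and $n_k$. By (9), the monotonicity of $h$, and $1/(j+\frac12)\le\ln(1+1/j)$,

$$\frac{\Lambda(\beta+\beta')}{\Lambda(\beta)}\le\sqrt2\prod_{j=\tau}^{\tau+n_k-1}\Big(1+\frac{(m-1)/2}{j+1/2}\Big)\le\sqrt2\Big(1+\frac{n_k}\tau\Big)^{(m-1)/2}=:X_k.$$

Given the counts $\beta$, the portfolio $b'$ drawn for region $k$ thus satisfies

$$E[(b')^{\beta'}\mid\beta]=\frac{Q(\beta+\beta')}{Q(\beta)}\ge\frac{b_k^{\beta+\beta'}}{X_kP^*(\beta)}.$$

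Summing over monomials gives $E[W_k(b')\mid\beta]\ge W_k(b_k)\,b_k^\beta/(X_kP^*(\beta))$.

Let $c\in\mathcal B$ be proportional to the coordinatewise product of $\sqrt b$ and $\sqrt{b_k}$. Then $b^\beta b_k^\beta=e^{-\tau\delta_k}c^{2\beta}$, and so

$$E_{\beta\sim\mathrm{Mult}(\tau,b)}\frac{b_k^\beta}{P^*(\beta)}=e^{-\tau\delta_k}\,E_{\beta\sim\mathrm{Mult}(\tau,c)}\,e^{-\tau\,\mathrm{KL}(\beta/\tau\|c)}\ge e^{-\tau\delta_k-(m-1)}.$$

The last step uses Jensen's inequality, $\mathrm{KL}\le\chi^2$, and $E\chi^2(\beta/\tau\|c)\le(m-1)/\tau$. Consequently the expected wealth of the region satisfies

$$U_k(b)\ge W_k(b_k)\,e^{-\tau\delta_k-m}(1+n_k/\tau)^{-(m-1)/2}.$$

As a function of the center, $\prod_kU_k$ is a polynomial of degree at most $K\tau$ with nonnegative coefficients. Apply Lemma 1. Then account for the partition weight, the share of the pooled strategy, and the weight of at least $1/2$ given to the root in (7). With concavity, this gives

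$$R_n(f)\le(2K-1)\ln2+\ln\big(40(i+1)(i+2)\big)+R^0(K\tau)+K(\tau\delta+m)+\frac{K(m-1)}2\ln\Big(1+\frac n{K\tau}\Big).$$

Choose the least $i\ge0$ with $\tau\ge\min(1/\delta,n/K)$. Then $i\le\lceil\log_2n\rceil$, $\tau\delta\le\max(2,\ln m)\le m$, and $K\tau\le\max(K,2n)$. Hence

$$1+\frac n{K\tau}\le2\Big(1+\frac{n\delta}K\Big),\qquad(K\tau+1)\Big(1+\frac n{K\tau}\Big)\le6K(n+1).$$

Apply the first inequality to $K-1$ of the $K$ copies of the last logarithm. Apply the second to the remaining copy together with $R^0(K\tau)$. Since $\frac{m-1}2\big((K-1)\ln2+\ln(6K)\big)\le Km$ and $\ln\big(40\sqrt\pi(i+1)(i+2)\big)\le H(n)$, bound (5) follows. $\square$

## Appendix C. Proof of Theorem 3

We fix the contexts in advance and use random coordinate vectors as returns. Unneeded periods receive $x[t]=\mathbf 1$. It suffices to bound the expected regret from below, for which we use two standard arguments.

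*Information bound.* Draw a parameter $\theta$ from a density. Given $\theta$, draw the winning stocks $Y_t\sim f_\theta(z[t])$ independently. The investor's wealth is a probability mass function of $Y$. Thus, for any estimators $\hat\theta_l(Y)$,

$$E\,R_n(f_\theta)\ge I(\theta;Y)\ge\mathrm{Ent}(\theta)-\sum_l\tfrac12\ln\big(2\pi e\,E(\hat\theta_l-\theta_l)^2\big),\tag{16}$$

where Ent is differential entropy. The second inequality is the Gaussian maximum-entropy bound.

*Fair-coin bound.* Let independent fair signs $\chi_t$ decide whether stock 1 or stock 2 wins. The investor's expected log gain is at most $-\ln2$ per period. Consider $f=(\frac{1+u}2,\frac{1-u}2,0,\dots,0)$, where the function $u$ satisfies $|u|\le\frac12$ and may depend on all the signs. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$,

$$E\,R_n(f)\ge E\sum_t\big(\chi_tu(z[t])-u(z[t])^2\big).\tag{17}$$

We also use that a sum of $k$ fair signs has expected absolute value at least $\sqrt k/2$.

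**Part (a).** Suppose first that $n\bar\delta\ge K$. Parametrize portfolios by their first $m-1$ coordinates. Draw $b_1$ uniformly from the cube of half-width $1/(4m^2)$ around the uniform portfolio. For $k\ge2$, draw $b_k-b_1$ independently and uniformly from the centered cube of half-width $\sqrt{\bar\delta}/(4m^2)$.

All portfolio entries are at least $1/(2m)$, so $\chi^2(b_k\|b_1)\le\bar\delta$. Rényi divergence of order $1/2$ is at most $\chi^2$, so the dispersion is at most $\bar\delta$.

Visit each region $\lfloor n/K\rfloor$ times. Empirical frequencies have mean squared error at most $K/n$, and (16) gives

$$E\,R_n\ge\frac{K(m-1)}2\ln\frac nK+\frac{(K-1)(m-1)}2\ln\bar\delta-C_mK.$$

This is the claim after enlarging $C_m$. If $n\bar\delta<K$, the dispersion term in the claim is $O(mK)$. It then suffices to use constant rules, by the same argument with one region.

**Part (b).** Put $L=\lfloor\log_2n\rfloor$, and present one context from each node of depth $L$. For $0\le j<L$, let

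$$y_j=\bar\epsilon_j2^{(L-j)/2},\qquad\gamma_j=2^j\ln(1+y_j).$$

Take $J=L$ in (4). Its $j$th summand is at most $m\gamma_j$. Since $y_{L-1}\le2$ and $\bar\epsilon_L\le\bar\epsilon_{L-1}$, its last term is $O(\sqrt m\,\gamma_{L-1})$. Therefore

$$\Gamma(\bar\epsilon,n)\le L+C_m\sum_{j<L}\gamma_j.\tag{18}$$

Let $\mathcal A$ be the set of $j<L$ such that $2^{j/4}\bar\epsilon_j\ge2^{k/4}\bar\epsilon_k$ whenever $j<k<L$. If $j\notin\mathcal A$, a maximizer $k$ of $2^{k/4}\bar\epsilon_k$ over $j<k<L$ belongs to $\mathcal A$. It satisfies $y_j\le2^{3(k-j)/4}y_k$, and hence $\gamma_j\le2^{-(k-j)/4}\gamma_k$. Summing geometric series gives

$$\sum_{j<L}\gamma_j\le7\sum_{j\in\mathcal A}\gamma_j,\qquad\sum_{j\in\mathcal A,\ j\ge i}\bar\epsilon_j\le7\bar\epsilon_i\quad\text{for all }i.\tag{19}$$

Let $\psi_v$ equal $1$ and $-1$ on the two children of $v$, and $0$ elsewhere. These functions are orthogonal over the presented contexts. Use the two-stock rules above with

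$$u=\sum_{j\in\mathcal A}\ \sum_{v\text{ of depth }j}\theta_v\psi_v,\qquad|\theta_v|\le\bar\epsilon_j/20.$$

By (19), $u$ and its partial sums lie in $[-\frac12,\frac12]$. On a cell of depth $i$, the partial sum over $j<i$ is constant and lies within $\bar\epsilon_i$ of $u$. The map $u\mapsto\sqrt f$ is 1-Lipschitz on $[-\frac12,\frac12]$. Hence every such rule has profile at most $\bar\epsilon$. We obtain three lower bounds.

1. Use only the levels $j\in\mathcal A$ with $y_j>2000$, and draw the $\theta_v$ independently and uniformly from their ranges. Code the winner as $\chi_t=\pm1$. The estimator $2^{j-L}\sum_t\chi_t\psi_v(z[t])$ is unbiased for $\theta_v$ and has variance at most $2^{j-L}$. In (16), each node contributes at least $\ln(y_j/42)\ge\frac12\ln(1+y_j)$. The expected regret is at least half the sum of $\gamma_j$ over these levels.

2. Use only the levels $j\in\mathcal A$ with $y_j\le2000$. Apply (17) with $\theta_v=\eta\bar\epsilon_j\operatorname{sign}\sum_t\chi_t\psi_v(z[t])$ and $\eta=1/8000$. By orthogonality, level $j$ contributes at least $2^j(\eta y_j/2-\eta^2y_j^2)\ge\eta\gamma_j/4$.

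3. Constant rules are always admissible. Over the $2^n$ sequences in which stock 1 or 2 wins, the investor's wealths sum to at most one. On some sequence the wealth is therefore at most the two-stock Dirichlet probability $Q(\beta)$. By (10), the regret there is at least $\frac12\ln n$.

The largest of the three bounds is at least their average. Together with (18) and (19), this proves the claim. $\square$

## Appendix D. Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Cells of depth $j$ have diameter $O(2^{-j/d})$. Taylor's theorem gives $\epsilon_j=O(2^{-j\alpha/d})$ at the root. Apply (6) with $K=1$, take $J=\lfloor\log_2n\rfloor$ in (4), and put $j_0=\lfloor\frac d{2\alpha+d}\log_2n\rfloor$.

For $j\le j_0$, the $j$th summand is $O(2^j(1+j_0-j))$, and these terms total $O(2^{j_0})$. For $j>j_0$, the inequality $\ln(1+y)\le y$ bounds the summand by $O(\sqrt n\,2^{j(1/2-\alpha/d)})$. The last term of (4) obeys the same bound with $j=J$. Summing gives the three rates.

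For the lower bound, fix a depth $j$ with $2^j\le n$, and present the center of each cell $k=\lfloor n/2^j\rfloor$ times. Let $\psi_v$ be a fixed smooth bump, rescaled to be supported inside $V_v$ and equal to 1 at its center. Put $u=\theta\sum_v\pm\psi_v$, with $\theta=\eta2^{-j\alpha/d}$. The supports are disjoint, so for a small constant $\eta$ every choice of signs gives an $\alpha$-smooth rule.

Choose each sign to agree with the sum of the coins in its cell. By (17), the expected regret is at least $2^j(\theta\sqrt k/2-\theta^2k)$. For both $j=j_0$ and $j=\lfloor\log_2n\rfloor$, a small enough $\eta$ ensures $\theta\sqrt k\le\frac14$. These two choices give $\Omega(n^{d/(2\alpha+d)})$ and $\Omega(n^{1-\alpha/d})$, respectively. $\square$

**Proposition 1.** Let $L$ be a power of two and $n=4L^2$. For $0\le i<L$, present the context $(i+\frac12)/L$ exactly $4L$ times. Use the return $(1,0)$ in $L+2i+1$ of these periods and $(0,1)$ in the others. The empirical frequencies at each context then equal $f$.

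A visited node contains some number $k\ge1$ of consecutive contexts. Its best constant portfolio is the average of $f$ over them. The values of $f_1$ are spaced by $1/(2L)$, so by Pinsker's inequality this portfolio trails $f$ in log wealth by at least

$$4L\cdot2\cdot\frac{k^3-k}{12(2L)^2}=\frac{k^3-k}{6L}.$$

By (10), the Dirichlet portfolio run at that node loses at least a further $\frac12\ln(4L)$.

If a partition has $K'$ visited regions, their values of $k$ sum to $L$, so $\sum k^3\ge L^3/K'^2$. The wealth of the algorithm of [1] is an average over partitions and is at most that of the best one. Hence

$$R_n(f)\ge\min_{K'\ge1}\Big\{\frac{K'}2\ln(4L)+\frac{L^2}{6K'^2}\Big\}-\frac16=\Omega\big(n^{1/3}\ln^{2/3}n\big).\qquad\square$$
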